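# In-Context Learnability with No Task to Identify

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen language model can solve a task from examples placed in its prompt. Wies, Levine and Shashua explained this for pretraining distributions that mix finitely many concepts, each approximately independent across a delimiter: the prompt identifies the concept. In this paper, we ask which tasks the same assumptions allow a model to learn when the tasks are *not* in the mixture, and we characterize them for noiseless binary classification. Suppose that concepts draw their inputs independently of the preceding text. We prove that a class is in-context learnable from some such mixture if and only if its star trees of some fixed width have bounded depth. In that case a *single* concept, arbitrarily close to exact independence, learns the class from polynomially many examples. Thus unions of a bounded number of intervals can be learned with no task to identify, while halfplanes cannot be learned from any such mixture. A prediction margin that does not shrink with the target error is possible exactly when the Littlestone dimension is finite. Finally, if the probability of the delimiter may depend on the preceding text, the learnable classes are exactly those of finite VC dimension.

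## 1 Introduction

Large language models can be adapted to a task by concatenating a few solved examples in their input, with no change to their weights (Brown et al., 2020). Wies, Levine and Shashua (2023) gave this ability a PAC definition and proved finite sample guarantees for it. Their pretraining distribution is a finite mixture of latent concepts. Within each concept, the texts on the two sides of a delimiter are independent up to a constant factor. The downstream task is one of the concepts, and the prompt serves to identify it.

Experiments show identification at work (Min et al., 2022), but they also show models learning input-label rules from the prompt itself (Pan et al., 2023; Wei et al., 2023). Wies et al. leave tasks outside the pretraining distribution open, and their assumptions appear to leave little room for such tasks. There are only finitely many concepts, and no prompt, however long, can change the probability that a concept gives to a continuation by more than a constant factor.

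In this paper, we ask how much can be learned within that constant factor. We fix a class of binary classifiers. We then ask whether *some* distribution obeying the assumptions makes the whole class in-context learnable, under all input distributions and despite small pretraining errors.

Read literally, the assumptions permit every class of finite VC dimension, because a concept can cancel its dependence on the prompt by adjusting the probability of the delimiter (Proposition 1). Our main results concern the usual setting of in-context learning theory, in which the format is fixed and each concept draws its inputs independently of the preceding text. There the answer lies strictly between PAC learnability and online learnability (Theorem 2). A class is learnable exactly when its *star rank* is finite for some width, and then one concept suffices. Thresholds and signs of univariate polynomials of bounded degree are learnable. Halfplanes and conjunctions of two thresholds are not, whatever the constants and the number of concepts.

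We also determine the prediction margin, which is the accuracy that pretraining must reach (Theorem 3). For one concept, the best margin that holds at every error level is inversely proportional to the Littlestone dimension. At a fixed error level the margin can be exponentially larger. For conjunctions of two thresholds on $T$-bit inputs, it is of order $1/\log T$.

The closest earlier guarantees concern targets in the support of the prior (Xie et al., 2022; Wies et al., 2023), or targets supplied with a decomposition into supported tasks (Tong et al., 2026). To our knowledge, ours is the first necessary and sufficient condition for what approximately independent concepts can learn. Section 2 sets up the framework, and Section 3 presents the results.

## 2 A PAC Framework for Tasks Outside the Pretraining Mixture

Let $\mathcal X$ be a countable set of input strings. An *example* is a pair $z=(x,y)\in\mathcal X\times\{\pm1\}$, and $\bar z=(x,-y)$ is its flip. A *text* is a finite sequence of examples, each followed by a delimiter that we omit from the notation. We write $uv$ for concatenation and $v_{<t}$ for the first $t-1$ examples of $v$.

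Let $H\subseteq\{\pm1\}^{\mathcal X}$ have at least two members. We denote its VC dimension by $d$ and its Littlestone dimension by $L$. A text is *realizable* if some $h\in H$ agrees with all its labels. A *task* $Q$ is the law of $(x,h(x))$, for some $h\in H$ and an arbitrary distribution of $x$.

Given a pretraining distribution $\mathcal D$, the *margin* on an example $z=(x,y)$ after a prompt $p$ is
$$\Delta(p,z)=\mathcal D(y\mid p,x)-\mathcal D(-y\mid p,x).$$

**Definition 1.** The class $H$ is *in-context learnable from $\mathcal D$ with margin* $\gamma:(0,1)\to(0,1]$ if for every $\epsilon$ there is $k(\epsilon)$ such that, for every task $Q$ and every $k\ge k(\epsilon)$,
$$\Pr_{p\sim Q^k,\ z\sim Q}\big[\Delta(p,z)<\gamma(\epsilon)\big]\le\epsilon .$$
It is *efficiently* in-context learnable if $k(\epsilon)$ and $1/\gamma(\epsilon)$ are polynomial in $1/\epsilon$.

The margin is needed because the frozen model only approximates $\mathcal D$. We keep the numbering of Wies et al. for their four assumptions, the first of which describes this approximation.

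**Assumption 1.** From $\mathrm{poly}(1/\alpha,1/\delta)$ samples, pretraining returns with probability $1-\delta$ a model whose next-token probabilities are within $\alpha$ of those of $\mathcal D$ in every context.

Definition 1 holds exactly when *every* sufficiently accurate model is a PAC learner in context. Indeed, by Markov's inequality, a model within $\gamma(\epsilon\delta)/3$ of $\mathcal D$ has zero-one loss at most $\epsilon$ on a $1-\delta$ fraction of prompts. Conversely, consider the model that moves mass $\alpha$ (or all the available mass) from the label $h(x)$ to the other label. It errs whenever $\Delta<2\alpha$. So if it is an $(\epsilon,\delta)$ learner, then $\Pr[\Delta<2\alpha]\le\epsilon+\delta$.

This is the property that the proof of Wies et al. establishes for tasks inside the mixture. Their definition formally asks only for one successful pretraining algorithm. For our question that would say nothing about $\mathcal D$, since the algorithm could ignore its data and output a PAC learner.

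We can now state the question: for which classes $H$ does a suitable $\mathcal D$ exist?

## 3 Guarantees and Limits of In-Context Learning

Subsection 3.1 describes the pretraining distributions and the relevant combinatorial parameter. Subsection 3.2 constructs concepts that learn. Subsection 3.3 proves the matching impossibility result and derives the main theorems.

We use two classical learners. On independent examples from any task, the one-inclusion predictor $g(s,x)\in\{\pm1\}$ errs on the $t$-th example, given the preceding ones, with probability at most $d/t$ (Haussler et al., 1994). The standard optimal algorithm makes at most $L$ mistakes on any realizable text (Littlestone, 1988).

### 3.1 The analyzed pretraining distributions and task classes

The pretraining distribution is a mixture $\mathcal D=\sum_\phi\pi_\phi P_\phi$, where $P_\phi(s)$ is the probability that concept $\phi$ generates a sequence beginning with $s$.

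**Assumption 2.** There is $c_1\in(0,1]$ such that, for every concept $\phi$, every string $u$ ending in a delimiter and every string $v$,
$$c_1\le \frac{P_\phi(u)P_\phi(v)}{P_\phi(uv)}\le \frac1{c_1}.$$

**Assumption 3.** Under every concept and in every context, every token has probability at least $c_2>0$.

**Assumption 4.** Every concept has prior $\pi_\phi\ge c_3>0$.

We write $C=\log(1/c_1)$, and $m\le 1/c_3$ for the number of concepts. By themselves, these assumptions do not restrict learning at all.

**Proposition 1.** *A class is in-context learnable from some distribution satisfying Assumptions 2–4 if and only if $d<\infty$. In that case, for every $c_1<1$, one concept suffices, with a margin independent of $\epsilon$.*

*Proof outline.* The concept multiplies the probability of the label by a factor that favors $g$, and divides the probability of the following delimiter by the same factor. The full proof is in Appendix A.

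This construction exploits the fact that the user inserts the delimiter regardless of its probability. We exclude it by letting the preceding text affect only the labels.

**Assumption 5.** Each concept generates a sequence of examples, with inputs drawn from a fully supported distribution $\mu_\phi$ independently of the past:
$$P_\phi(z_1\cdots z_n)=\prod_{t=1}^n\mu_\phi(x_t)\,P_\phi(y_t\mid z_{<t},x_t).$$

Different concepts may have different input distributions. In this model we impose Assumption 2 on texts and Assumption 3 on labels. Appendix A shows that the concepts we construct also have token-level versions satisfying both assumptions verbatim.

Define the *gain* of a concept on a text $s=z_1\cdots z_n$ by
$$F_\phi(s)=\sum_{t=1}^n\log\big(2P_\phi(y_t\mid z_{<t},x_t)\big).$$
This is the log-wealth of a gambler who bets on the labels at even odds (Kelly, 1956). Under Assumption 5, Assumption 2 says precisely that
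$$|F_\phi(uv)-F_\phi(u)-F_\phi(v)|\le C\qquad\text{for all texts }u,v. \tag{1}$$
We express (1) by saying that $F_\phi$ has *defect* at most $C$.

Turning to the task classes, we use a fixed-width, finite-depth version of the star trees of Hanneke et al. (2024).

**Definition 2.** A *star tree of width* $w\ge2$ for $V\subseteq H$ is a complete $w$-ary tree with the following labeling. Each internal node carries examples $z_1,\dots,z_w$, and its $i$-th outgoing edge carries
$$Z^i=\{\bar z_i\}\cup\{z_l:l\ne i\}.$$
For each root-to-leaf path, some member of $V$ agrees with all the examples on its edges. The *star rank* $\rho_w(V)$ is the supremum of the depths of such trees, with $\rho_w(\emptyset)=-1$.

Deleting one example and its edge at each node shows that $\rho_{w+1}\le\rho_w$. We have $\rho_2(H)=L$: the two edges at a node disagree on $z_1$, and the choice $z_2=\bar z_1$ gives an ordinary Littlestone node. A shattered set of size $wj$ gives a tree of depth $j$, so finiteness of $\rho_w(H)$ implies $d<w(\rho_w(H)+1)$. The following examples show that finite star rank differs from both finite $L$ and finite $d$.

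**Example 1.** Let $H$ consist of the functions on $\mathbb Q$ with at most $q\ge1$ sign changes. It contains the thresholds, so $L=\infty$. We claim that $\rho_{2q+7}(H)\le q/2$.

Let $S$ be the set of examples on the path to a node. Realizability of the outgoing edges forces the node's inputs to be distinct and absent from $S$. The sorted sample $S\cup\{z_1,\dots,z_w\}$ has at most $q+2$ sign changes, so at most $2q+6$ of its points are extreme or adjacent to a change. Hence some $z_i$ lies between two neighbors with its own label. Following edge $i$ adds at least two sign changes to $S$, which can happen at most $q/2$ times.

**Example 2.** Let $h_{a,b}(x)=+1$ if and only if $x_1\le a$ and $x_2\le b$, with inputs and parameters in $\{0,\dots,N-1\}^2$. Then $d\le2$, but $\rho_w(H)\ge\lfloor\log_wN\rfloor$.

To see this, cut a square of parameters into $w\times w$ subsquares. Let $z_i$ be the lower left corner of the $i$-th antidiagonal subsquare, labeled $-1$. Every parameter in that subsquare agrees with $Z^i$, so we can recurse inside it. On $\mathbb N^2$, all the star ranks are infinite.

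**Example 3.** The halfplanes $\{x_2\le ax_1+b\}$ on $\mathbb Q^2$ also have all star ranks infinite. Inputs correspond to non-vertical rational lines in the plane of parameters $(a,b)$. For $w\geq3$, every nonempty open set of parameters contains a closed convex $w$-gon bounded by such lines. Label these inputs according to its interior. Crossing only side $i$ leads to a nonempty open subset that agrees with $Z^i$, and we recurse there.

### 3.2 Guarantees on In-Context Learning via Safe Betting

A concept that is confident after long prompts gains steadily, and by (1) it must also gain steadily with no prompt. This suggests first building a gambler that needs little history, profits on random realizable texts, and never loses much on any realizable text.

**Definition 3.** A *scheme* is a function $a(s,x)\in[-1,1]$. Its *profit* on a text $v=(x_1,y_1)\cdots(x_n,y_n)$ is
$$W(v)=\sum_t\big(y_ta_t-|a_t|/10\big),\qquad a_t=a(v_{<t},x_t).$$
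For $\kappa\ge1$, the scheme is *$\kappa$-safe* if:

- **(S1)** $\sum_t|a(uv_{<t},x_t)-a(v_{<t},x_t)|\le\kappa$ for all texts $u,v$;
- **(S2)** $W(v)\ge-\kappa$ for all realizable texts $v$.

The fee $|a_t|/10$ will absorb the concavity of the logarithm. A safe scheme need not learn, since it may bet on wrong labels at a constant rate forever. The next lemma removes these errors.

**Lemma 1.** *Suppose that $d<\infty$ and that $H$ has a $\kappa$-safe scheme. For every $C\in(0,1]$ there is a concept satisfying Assumptions 2, 3 and 5, with $c_1=e^{-C}$ and $c_2=1/4$, that has the following property. For every task $Q$, every $\epsilon$ and $n$, and every $k\ge\max\{n,k_0\}$, where $k_0=\tilde O(d^2\kappa/\epsilon^2)$,*
$$\Pr_{p\sim Q^k,\,z\sim Q}\Big[\Delta(p,z)<\frac{C\,e^{-n/\kappa}}{40000\,\kappa}\Big]\le\epsilon+\Pr_{v\sim Q^n}[W(v)<6\kappa].$$

*Proof outline.* The concept treats the scheme's profits as a reserve, which it spends gradually on the predictions of $g$. Its gain stays within a small constant of the gain of the rescaled scheme on *every* text, which gives (1). The full proof is in Appendix B.

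It remains to construct safe schemes.

**Lemma 2.** *The following hold uniformly over tasks $Q$, where $v\sim Q^n$.*

*(a) If $\rho_w(H)<\infty$ for some $w$, there are constants $A,\kappa$ and a $\kappa$-safe scheme with $\Pr[W(v)<6\kappa]\le\epsilon$ whenever $n\ge A+\kappa\log(1/\epsilon)$.*

*(b) If $L<\infty$, there is a $\kappa$-safe scheme with $\kappa=4L$ such that $W(v)\ge6\kappa$ always holds for $n=18\kappa$.*

*(c) If $L<\infty$, there is a $\kappa$-safe scheme with $\kappa=O(d\log 2L)$ such that $\Pr[W(v)<6\kappa]\le\epsilon$ for some $n=O(\kappa\log(2/\epsilon))$.*

*Proof outline.* For (a), a bettor bets only when losing would lower the star rank of its version space, so it loses boundedly often. The key point is that a typical window of examples makes such a bettor bet *whatever its history*. Starting a new bettor at each such window keeps the number of active bettors bounded. The full proof, including (b) and (c), is in Appendix C.

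### 3.3 Limits of In-Context Learning via Star Trees

A mixture need not satisfy (1), so we first trace its success to one concept. We say that the concepts are *ordered* on a set of examples if they can be numbered so that $\mu_1(x)\le\dots\le\mu_m(x)$ for every input $x$ in the set.

**Lemma 3.** *Let $\mathcal D$ satisfy Assumptions 2–5, and let $Q$ be a task with finite support $S$ on which the concepts are ordered. Let $\alpha,\gamma\ge0$. Suppose that, for $p\sim Q^k$ and $z\sim Q$, we have $\Pr[\Delta(p,z)<\alpha]\to0$ as $k\to\infty$, and $\Pr[\Delta(p,z)\ge\gamma]\ge1/2$ for all large $k$. Then for every $n\geq1$ some concept $\phi$ satisfies both*
$$F_\phi(v)\ge|v|\log(1+\alpha)-C\quad\text{for all texts $v$ over }S, \tag{2}$$
$$\mathbb E_{v\sim Q^n}F_\phi(v)\ge\tfrac n2\log(1+\gamma)-C. \tag{3}$$

*Proof outline.* The posterior concentrates on a group of concepts whose likelihoods differ by bounded factors. Up to a constant, the member with the smallest input probabilities gains at least as much as the mixture. The full proof is in Appendix D.

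Thus some concept profits on average and never loses much. On a deep star tree these demands conflict.

**Theorem 1.** *Let $\mathcal D$ be a mixture of $m$ concepts satisfying Assumptions 2–5 with $C>0$, and let $H$ be in-context learnable from $\mathcal D$ with margin $\gamma$. Let $n\ge1$ and $w=\lceil n^3/C\rceil$. If*
$$\rho_{m!(w+1)}(H)\ge m!\,(m2^n+1),$$
*then $\gamma(1/2)\le16C/n$.*

*Proof outline.* If a concept profits on $n$ examples of a node, then flipping one of them and stopping there makes it lose more than $2^{-n}C$. The tree lets us repeat this along one realizable path until (2) fails. The full proof is in Appendix E.

Combining the two directions gives our main result.

**Theorem 2.** *The following are equivalent.*

1. *$H$ is in-context learnable from some mixture satisfying Assumptions 2–5.*
2. *$\rho_w(H)<\infty$ for some $w\ge2$.*
3. *For every $c_1<1$, $H$ is efficiently in-context learnable from a single concept satisfying Assumptions 2–5 with that $c_1$.*

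*In statement 3 one can take $\gamma(\epsilon)=\Omega(\epsilon)$ and $k(\epsilon)=\tilde O(1/\epsilon^2)$, with constants depending on $H$ and $c_1$.*

*Proof.* Statement 3 clearly implies statement 1. Suppose that statement 1 holds. Decreasing $c_1$ preserves Assumption 2, so we may take $C>0$. If all the star ranks were infinite, Theorem 1 would give $\gamma(1/2)\le16C/n$ for every $n$, contradicting $\gamma(1/2)>0$. This proves statement 2.

Now suppose that statement 2 holds, so that $d<\infty$. Apply Lemma 2(a) and Lemma 1, each with error $\epsilon/2$. Take $C=\min\{1,\log(1/c_1)\}$ and $n=\lceil A+\kappa\log(2/\epsilon)\rceil$. The resulting concept does not depend on $\epsilon$, and $e^{-n/\kappa}=\Omega(\epsilon)$. ∎

The slack $c_1<1$ is essential: when $c_1=1$, only finite classes are learnable (see the end of Appendix D). Our last theorem gives the order of the margin.

**Theorem 3.** *Consider distributions satisfying Assumptions 2–5.*

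*(a) $H$ is in-context learnable with a margin $\gamma$ independent of $\epsilon$ if and only if $L<\infty$. For $0<C\le1$, one concept achieves $\gamma=\Omega(C/L)$. Every mixture of $m$ concepts has $\gamma\le2C/n$ for each positive integer $n\le L/(m\cdot m!)$. In particular, for $0<C\le1$ the optimum for one concept is $\Theta(C/L)$.*

*(b) If $L<\infty$ and $0<C\le1$, one concept achieves*
$$\gamma(\epsilon)=(\epsilon/2)^{O(1)}\,\frac{C}{d\log2L}.$$
*For the class of Example 2 with $N=2^T$, and for fixed $C\in(0,1]$ and $m$, the best $\gamma(1/2)$ achievable with at most $m$ concepts is $\Theta(1/\log T)$.*

*Proof.* The achievable margins follow from Lemma 1 with parts (b) and (c) of Lemma 2.

For the upper bound in (a), color each input by an ordering of the numbers $\mu_\phi(x)$. By the tree coloring fact in Appendix E, there is a Littlestone tree of depth $mn$ on which the concepts are ordered. Descend it in $m$ stretches of $n$ steps, one for each concept. During the stretch of $\phi$, always choose a label to which $\phi$, having read only this stretch, gives probability at most $1/2$. The stretch is then a text $v_\phi$ with $F_\phi(v_\phi)\le0$. Let $Q$ be uniform on the examples of the path. Inequality (2) with $\alpha=\gamma$ gives $n\log(1+\gamma)\le C$, so $\gamma\le2C/n$. If $L=\infty$, this holds for every $n$.

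In Example 2 we have $d\le2$ and $L\le\log_2|H|=2T$, so margin $\Omega(1/\log T)$ is achievable. We also have $\rho_w(H)\ge\lfloor T/\log_2w\rfloor$ for every $w$. Hence, for large $T$, Theorem 1 applies with $n=\lfloor\frac12\log_2T\rfloor$ and gives the matching bound. ∎

## 4 Related Work

The view of in-context learning as latent concept inference was developed by Xie et al. (2022) and Wies et al. (2023). Jeon et al. (2024) bound the error of Bayesian prediction for tasks drawn from the prior. Lin and Lee (2024) obtain both retrieval and learning from a continuous prior over regression tasks, and Hahn and Goyal (2023) derive learning from compositional structure in the pretraining data. Tong et al. (2026) reach targets outside the prior's support through a given plan of supported subtasks. Raventós et al. (2023) observe that transformers learn new tasks by *departing* from the Bayes predictor of their finite mixture. In our setting the model stays close to that predictor, and the targets need not be composed of mixture components.

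The star number is due to Hanneke and Yang (2015). Hanneke et al. (2024) introduced infinite star trees, with growing widths, to classify universal rates of active learning. Theorem 3(a) resembles the equivalence between private and online learning (Alon et al., 2019; Bun et al., 2020), where a stability constraint also brings the Littlestone dimension into a problem with independent data.

The rule of predicting only when a mistake would lower a potential is familiar from online learning with abstention (Zhang and Chaudhuri, 2016; Goel et al., 2023; Edelman and Goel, 2026). We borrow it for Lemma 2(a). The last two papers also control abstentions uniformly over correctly labeled histories, and the lower bound of Edelman and Goel descends a wide tree. Their objective is the total number of mistakes and abstentions, with no constraint such as (1).

Functions of bounded defect are called quasimorphisms, and removing constants by passing to powers is standard for them (Calegari, 2009). The antichain argument in Appendix D follows Erdős (1945).

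## 5 Conclusion

Approximate independence does not confine in-context learning to task identification. One concept, whose labels are all nearly fair coins, can learn infinitely many tasks. When the preceding text affects only the labels, however, the assumption rules out linear classification in the plane. A theory of that ability, with guarantees uniform in the input precision, must give up one of the assumptions studied here.

Our positive results are existence theorems. The concept is designed for the class, Assumption 1 holds trivially for the family containing only that concept, and efficiency refers to sample complexity. We do not claim that natural text resembles these concepts. The characterization for noisy or multiclass tasks, and the optimal dependence on the number of concepts, remain open.

## A Proof of Proposition 1

Under Definition 1, the map from a prompt to its predictor is a PAC learner. Hence $d<\infty$ is necessary (Blumer et al., 1989).

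For sufficiency, encode inputs as binary strings. The alphabet $\Sigma$ consists of the two bits, a colon, two label tokens, the delimiter and a symbol $\#$. An example is written as the line $x{:}y$, followed by the delimiter. Fix $\beta\in(0,1/4]$. The concept generates uniform tokens, with two exceptions.

- If the current line is exactly $x{:}$ with $x\in\mathcal X$, each label $y$ has probability $(1+\beta yg)/|\Sigma|$. Here $g=g(s,x)$, where $s$ lists the complete examples since the last reset, and $g$ is extended arbitrarily to unrealizable lists.
- If the current line is exactly $x{:}y$, the delimiter and $\#$ have respective probabilities
$$\frac{1}{(1+\beta yg)|\Sigma|}\qquad\text{and}\qquad\frac{1+2\beta yg}{(1+\beta yg)|\Sigma|}.$$
 A $\#$ in this position is a *reset*.

In each case the two modified probabilities sum to $2/|\Sigma|$ and exceed $1/(2|\Sigma|)$. So the concept is well defined and satisfies Assumption 3.

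For a token string $v$, the number $|\Sigma|^{|v|}P(v)$ is a product. It has one factor $1+2\beta yg$ for each reset, and a last factor $1+\beta yg$ if $v$ ends with an unfinished line $x{:}y$. Complete examples contribute the factor $1$.

If $u$ ends in a delimiter, then $|\Sigma|^{|v|}P(v\mid u)$ has factors at the same positions. Only the first factor can differ, because every later one comes after a reset. Thus Assumption 2 holds with $c_1=(1-2\beta)/(1+2\beta)$, which tends to $1$ as $\beta\to0$.

A prompt contains no reset. Therefore, with probability at least $1-d/(k+1)$, the correct label beats every other token by at least $\beta/|\Sigma|$. ∎

**Token-level versions.** Consider a concept satisfying Assumptions 2, 3 and 5, with gain $F$. Generate uniform tokens, except that after a line opening $x{:}$ the label $y$ has probability $2P(y\mid s,x)/|\Sigma|$, where $s$ lists the examples that opened earlier lines. A string $v$ whose lines open with the examples $s$ then has probability $|\Sigma|^{-|v|}e^{F(s)}$. These lists concatenate across a delimiter, so Assumption 2 holds for all token strings with the same $c_1$. Assumption 3 and positive margins are preserved up to constant factors.

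## B Proof of Lemma 1

Set
$$\beta=\frac{C}{1000\kappa},\qquad K=40\beta\kappa,\qquad\theta=\frac\beta K=\frac1{40\kappa}.$$
Fix any fully supported input distribution. A function $b(s,x)\in(-1,1)$ then defines a concept by $P(y\mid s,x)=(1+yb(s,x))/2$. Its margin is $yb$, and its gain is $\sum_t\log(1+y_tb_t)$.

Let $b^0=\beta a$, and let $F^0$ be its gain. On $[-1/2,1/2]$, the function $\log(1+\xi)$ is at least $\xi-\xi^2$ and has derivative in $[2/3,2]$. Hence $F^0\ge\beta W$, and by (S1) the defect of $F^0$ is at most $2\beta\kappa$. Together with (S2), this gives, for every $u$ and every realizable $v$,
$$F^0(uv)-F^0(u)\ge\beta\big(W(v)-2\kappa\big)\ge-3\beta\kappa. \tag{4}$$

**The concept.** We define $b$ recursively. After $t$ examples, let $F_t$ and $F^0_t$ be the gains of $b$ and $b^0$, and put
$$\bar F_t=\max_{0\le i\le t}F^0_i,\qquad E_t=F^0_t-F_t,\qquad R_t=\bar F_t-F_t,\qquad\lambda_t=\min\{1,\,8-E_t/K\}.$$
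If the history is realizable, the next value is
$$b=(1-\lambda_t)\,b^0+\lambda_t\,\theta R_t\,g,$$
where $g$ is the one-inclusion prediction from the whole history. Otherwise $b=b^0$.

**Approximate independence.** We show by induction that $R_t\ge0$ and $\lambda_t>0$ on realizable histories. Initially $R_0=0$ and $\lambda_0=1$. Suppose that both inequalities hold at time $t$.

By (4), $E_t\le R_t\le E_t+K$. Hence $-K\le E_t<8K$ and $\theta R_t\le9\beta$. It follows that $|b|\le9\beta$ and $|b-b^0|\le10\lambda_t\beta$. For either next label, therefore,
$$|E_{t+1}-E_t|\le20\lambda_t\beta\le\lambda_tK/2,\qquad\text{and so}\qquad\lambda_{t+1}\ge\lambda_t/2. \tag{5}$$

Moreover, $|b|\le\theta R_t$. This is clear if $\lambda_t=1$. Otherwise $R_t\ge E_t>7K$, so $|b^0|\le\beta\le\theta R_t$. Consequently,
$$R_{t+1}\ge(1-\theta)R_t+(\bar F_{t+1}-\bar F_t)\ge0. \tag{6}$$
This completes the induction.

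Inequality (5) also covers the step at which the history becomes unrealizable, and $E_t$ is constant afterwards. Thus $|F-F^0|\le8K$ on every text. The defect of $F$ is then at most $24K+2\beta\kappa=962\beta\kappa\le C$. Since $|b|\le9\beta$, Assumption 3 holds with $c_2=1/4$.

**Recovery from errors.** Suppose that the history is realizable and that $g$ is correct at step $t+1$. If $E_t<6K$, then $\lambda_{t+1}=1$ by (5). If $E_t\ge6K$, then
$$y(b-b^0)=\lambda_t(\theta R_t-yb^0)\ge5\lambda_t\beta,$$
so $E_{t+1}\le E_t-\lambda_t\beta$. In both cases $\lambda_{t+1}\ge\min\{1,(1+\theta)\lambda_t\}$.

By (5), an error at most halves $\lambda_t$, and $(1+\theta)^{1/\theta}\ge2$. Therefore $\lambda_k=1$ if $g$ errs at most $J$ times on the prompt and never on its last $\ell=\lceil J/\theta\rceil$ examples.

Take $J=\lceil2d(1+\log k)/\epsilon\rceil$. The expected number of errors on the prompt is at most $d(1+\log k)$, so more than $J$ errors occur with probability at most $\epsilon/2$. An error at one of the steps $k-\ell+1,\dots,k+1$ has probability at most $(\ell+1)d/(k-\ell)$. For a suitable $k_0=\tilde O(d^2\kappa/\epsilon^2)$ and all $k\geq k_0$, we have $\ell<k$ and this bound is at most $\epsilon/2$. Thus $\Delta(p,z)=\theta R_k$ with probability at least $1-\epsilon$.

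**The margin.** Let $v$ consist of the last $n$ examples of the prompt. Iterating (6), and then applying (4) twice, gives
$$R_k\ge(1-\theta)^n(\bar F_k-\bar F_{k-n})\ge(1-\theta)^n(F^0_k-F^0_{k-n}-3\beta\kappa)\ge(1-\theta)^n\beta\big(W(v)-5\kappa\big).$$
If $W(v)\ge6\kappa$, then $\theta R_k\ge(\beta/40)e^{-n/\kappa}$, which is the claimed bound. ∎

## C Proof of Lemma 2

Each scheme is a sum of signed stakes placed by *bettors*. A bettor sees only the examples that follow its birth. By the triangle inequality, $W$ is at least the sum of the bettors' profits, where a stake $\sigma>0$ earns $0.9\sigma$ if it wins and $-1.1\sigma$ if it loses.

### Part (a)

Write $\rho=\rho_w$, $r=\rho(H)$ and $\eta=w^{-r-2}$. For $V\subseteq H$, let $V_z$ be the set of its members that agree with $z$.

A bettor maintains the set $V$ of hypotheses consistent with its history. On input $x$, it bets on the label $y$ if $\rho(V_{(x,-y)})<\rho(V)$. It chooses $+1$ if both labels qualify and abstains if neither does. Every lost bet lowers $\rho(V)$, so it loses at most $r$ bets on a realizable history. Every abstention leaves $\rho(V)$ unchanged.

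**Good windows.** Choose an integer $B$ with $(2B+1)^d2^{-\eta B}\le1/2$. Call a text $v'v''$ with $|v'|=|v''|=B$ *good* if every $h\in H$ consistent with $v'$ errs on fewer than $\eta B$ examples of $v''$.

Under any task, a window is good with probability at least $1/2$, by the usual double sampling argument. Indeed, fix the $2B$ examples and swap corresponding entries of the two halves independently at random. By Sauer's lemma there are at most $(2B+1)^d$ error patterns. A pattern with at least $\eta B$ errors has all of them in $v''$ with probability at most $2^{-\eta B}$.

**Claim.** *If a bettor's history $uv'v''$ is realizable and $v'v''$ is good, then its rule calls for a bet during $v''$.*

Let $V$ be its version space after $uv'$, and let $j=\rho(V)$, so that $0\le j\le r$. We first show that $\rho(V_{\bar z})<j$ for some $z$ in $v''$.

Suppose not. For each $z$ in $v''$, take a star tree of depth $j$ for $V_{\bar z}$ and one witnessing hypothesis per leaf. This gives $U(z)\subseteq V_{\bar z}$ with $|U(z)|\le w^j$ and $\rho(U(z))\ge j$. Draw $z_1,\dots,z_w$ from independent uniform positions of $v''$. Since the window is good, the probability that some member of some $U(z_i)$ errs on some $z_l$ with $l\ne i$ is less than $w^2w^j\eta\le1$. So for some draw, every member of every $U(z_i)$ agrees with $Z^i$. These examples form the root of a star tree of depth $j+1$ for $V$, a contradiction.

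Now take $z$ in $v''$ with $\rho(V_{\bar z})<j$. If the bettor abstains in $v''$ until it reaches $z$, its version space $V'\subseteq V$ still has rank $j$, while $\rho(V'_{\bar z})<j$. So it bets at $z$. This proves the claim.

**The scheme.** Put $M=4(r+1)$ and $\sigma=1/(2BM)$. A bettor is born whenever the last $2B$ examples form a good window. Each of its bets has stake $\sigma$. It retires after $M$ bets, or when its own history becomes unrealizable.

On any text, at most $2BM$ bettors are active at once. Otherwise, at least $2BM$ births followed that of the oldest active bettor. Taking every $2B$-th of these births gives $M$ disjoint good windows in its realizable history. By the claim, it would already have retired. In particular, $|a|\le1$.

Compare the scheme on $v$ with the scheme on $v$ preceded by $u$. They differ only through bettors active at the end of $u$ and bettors born during the first $2B-1$ examples of $v$. These stake at most $(2BM+2B)M\sigma=M+1$ in total.

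Now let $v$ be realizable, with $N$ births. Each retired bettor earns at least $\sigma(M-2r-M/10)\ge1/(5B)$. The active bettors together earn at least $-1.1M$. Hence
$$W(v)\ge\frac{N-2BM}{5B}-1.1M=\frac N{5B}-1.5M.$$
The scheme is therefore $\kappa$-safe with $\kappa=\max\{2M,16B\}$, and $N\ge35B\kappa$ implies $W(v)\ge6\kappa$.

A text $v\sim Q^n$ contains $q=\lfloor n/(2B)\rfloor$ independent windows. By Hoeffding's inequality, $\Pr[N<q/4]\le e^{-q/8}$. Part (a) follows with $A=2B(140B\kappa+1)$.

### Part (b)

Put $\kappa=4L$. A bettor is born before each example. It runs the standard optimal algorithm on the next $\kappa$ examples, staking $1/\kappa$ on each prediction. On unrealizable histories it predicts $+1$.

At most $\kappa$ bettors are active at once, and each stakes at most $1$ over its life. So $|a|\le1$ and (S1) holds. On a realizable text, a finished bettor earns at least $1-2L/\kappa-0.1=0.4$, and an unfinished one earns at least $-L/\kappa-0.1=-0.35$. Thus
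$$W(v)\ge0.4|v|-\kappa. \tag{7}$$
This gives (S2), and it gives $W(v)\ge6\kappa$ when $|v|=18\kappa$.

### Part (c)

Start with the scheme of part (b), divided by $4L$. Its stakes are at most $1/4$, and it satisfies (S1) with constant $1$. By (7), it earns at least $|v|/(10L)-1$ on realizable texts. We use this income to fund further bettors.

Let $\ell=O(\log2L)$ be the least integer for which $\sigma_0=(2/3)^\ell/6$ is at most $1/(11L)$, and put $\sigma_j=(3/2)^j\sigma_0$. Then $\sigma_\ell=1/6$ and $\sum_{j\le\ell}\sigma_j\le1/2$.

A new bettor is born before each example. It trains the one-inclusion predictor on the next $2d(\ell+1)$ examples. It then stakes $\sigma_0,\dots,\sigma_\ell$ on that predictor in successive steps, retiring early if it loses. Its lifetime is at most $\kappa=(2d+1)(\ell+1)$. At most one bettor stakes each $\sigma_j$ at any step, so the combined scheme has $|a|\le3/4$. It satisfies (S1) with constant $1+\kappa/2\le\kappa$.

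A bettor that loses the stake $\sigma_j$ earns
$$1.8(\sigma_j-\sigma_0)-1.1\sigma_j\ge-1.1\sigma_0\ge-\frac1{10L},$$
which the income covers. A bettor that wins all $\ell+1$ bets earns at least $0.15$. If there are $N$ such winners on a realizable text $v$, then $W(v)\ge0.15N-1$. This proves (S2).

Under any task, a bettor wins all its bets with probability at least $1/2$, by a union bound. In a stretch of $2\kappa$ examples, the first $\kappa$ bettors born in the stretch finish within it. By Markov's inequality for the number of losers, at least $\kappa/4$ of them win with probability at least $1/3$. These events are independent for disjoint stretches, and $187$ of them give $W(v)\ge6\kappa$. So $O(\log(2/\epsilon))$ stretches suffice. ∎

## D Proof of Lemma 3

Throughout, $p\sim Q^k$ and limits are taken as $k\to\infty$. Call two concepts $\phi,\psi$ *equivalent* if $\Gamma=\log P_\phi-\log P_\psi$ is bounded on texts over $S$. Let $K_0$ bound $|\Gamma|$ for all equivalent pairs.

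**Step 1: for inequivalent concepts, $|\Gamma(p)|\to\infty$ in probability.** The function $\Gamma$ is unbounded and has defect at most $2C$. We consider two cases.

Suppose first that $\Gamma(v)-\Gamma(v')$ is bounded over all pairs of texts of equal length. Choose $v$ with $|\Gamma(v)|>2C$. Then $|\Gamma(v^j)|\ge j(|\Gamma(v)|-2C)$. So $|\Gamma|$ tends to infinity along the prefixes of $vvv\cdots$, and hence uniformly over texts of length $k$.

Otherwise, fix $D>0$ and choose texts $v,v'$ of equal length with $\Gamma(v)-\Gamma(v')>2D+8C$. Cut $p$ into blocks of this length and a remainder. Condition on the positions of the blocks lying in $\{v,v'\}$, and on everything outside these blocks. Their number $N$ tends to infinity in probability. Each is independently equal to $v$ with a fixed probability $q\in(0,1)$.

Replacing one $v'$ by $v$ increases $\Gamma(p)$ by more than $2D$. The configurations with $|\Gamma(p)|\le D$ therefore form an antichain in $\{0,1\}^N$. An antichain with $a_i$ members of weight $i$ satisfies $\sum_ia_i/\binom Ni\le1$ (Lubell, 1966). Its probability is thus at most $\max_i\Pr[\mathrm{Bin}(N,q)=i]$, which tends to $0$ as $N$ grows.

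**Step 2: one concept bounds the gain of the mixture.** Let $A(p)$ be the equivalence class of a concept that maximizes the likelihood of $p$. Let $\phi(p)$ be its first member in the ordering, so that it has the smallest input probabilities in $A(p)$. For a text $v=z_1z_2\cdots$, define
$$G(v\mid p)=\sum_t\log\big(1+\Delta(pv_{<t},z_t)\big)=\log\frac{\mathcal D(pv)}{\mathcal D(p)}+\sum_t\log\frac2{\mathcal D(x_t\mid pv_{<t})}.$$

Fix a length $\ell\geq1$. By Assumption 2, appending a text over $S$ of length at most $\ell$ changes likelihood ratios by bounded factors. By Step 1, the following event therefore has probability tending to one: the posterior mass of $A(p)$ is at least $1-1/(2\ell)$ after $pv$, for every such $v$.

On this event, with $\phi=\phi(p)$, we have
$$\mathcal D(pv)\le2e^{K_0}P_\phi(pv)\le2e^{K_0+C}P_\phi(p)P_\phi(v),$$
$$\mathcal D(p)\ge c_3P_\phi(p),\qquad\mathcal D(x_t\mid pv_{<t})\ge\Big(1-\frac1{2\ell}\Big)\mu_\phi(x_t).$$
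Since $(1-1/(2\ell))^\ell\ge1/2$, it follows that
$$G(v\mid p)\le F_{\phi(p)}(v)+K\qquad\text{for all $v$ over $S$ with }|v|\le\ell. \tag{8}$$
The constant $K=K_0+C+\log(4/c_3)$ does not depend on $\ell$.

**Step 3: proof of (2).** Call $\phi$ *persistent* if $\Pr[\phi(p)=\phi]$ does not tend to zero. There are finitely many concepts, so $\phi(p)$ is persistent with probability tending to one.

Fix a text $v$ over $S$. Each of its prefixes has positive probability under $Q$. The hypothesis on $\alpha$ then implies that, with probability tending to one, every margin along $v$ after $p$ is at least $\alpha$. By (8), every persistent $\phi$ satisfies $|v|\log(1+\alpha)\le F_\phi(v)+K$.

Apply this to $v^j$, and use $F_\phi(v^j)\le j(F_\phi(v)+C)$. Dividing by $j$ and letting $j\to\infty$ proves (2) for every persistent concept.

**Step 4: proof of (3).** Let $v\sim Q^\ell$ be independent of $p$. By Assumption 3, each summand of $G(v\mid p)$ lies in $[\log(2c_2),\log2]$. Each is nonnegative with probability tending to one. For large $k$, each is at least $\log(1+\gamma)$ with probability at least $1/2$. Taking expectations in (8) gives
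$$\frac\ell2\log(1+\gamma)\le\liminf_k\mathbb E\,G(v\mid p)\le\max_{\phi\text{ persistent}}\mathbb E_{Q^\ell}F_\phi+K.$$
Take $\ell=jn$. By (1), $\mathbb E_{Q^{jn}}F_\phi\le j(\mathbb E_{Q^n}F_\phi+C)$. Dividing by $j$ and letting $j\to\infty$ proves (3) for some persistent concept. ∎

**Exact independence.** Suppose that $c_1=1$ and that $H$ is in-context learnable from $\mathcal D$. Then $\Gamma$ is additive, so equivalent concepts have equal likelihoods on texts over $S$. Step 1 did not use the ordering. It shows that the posterior approaches the prior restricted to $A(p)$. The label probabilities therefore approach those of one of $2^m-1$ fixed predictors.

Let $Q$ be uniform on a finite sample $S$ labeled by $h\in H$, and apply Definition 1 with $\epsilon=1/(2|S|)$. For large $k$, at least half of the prompts give margin at least $\gamma(\epsilon)$ on all of $S$. So one of the fixed predictors strictly favors $h$ on all of $S$. Letting $S$ exhaust $\mathcal X$, some predictor does so on all of $\mathcal X$. Hence $|H|<2^m$.

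## E Proof of Theorem 1

We use a standard coloring fact, which appears for binary trees in Alon et al. (2019). *If the internal nodes of a complete tree of depth $qj$ are colored with $q$ colors, there is a monochromatic complete subtree of depth $j$ with the same branching.* In this subtree, the $i$-th child of a node is its original $i$-th child or a descendant of that child.

To prove it, we show by induction that depth $1+\sum_c(j_c-1)$ forces a subtree of depth $j_c$ in some color $c$. Let $c$ be the color of the root. If $j_c=1$, the root suffices. Otherwise apply the induction hypothesis below every child, with $j_c$ lowered by one. Either some other color succeeds, or the subtrees of color $c$ join at the root.

**Ordering the concepts.** Color each input $x$ by a permutation that sorts the numbers $\mu_\phi(x)$. There are at most $m!$ colors. At every node of the given star tree, keep $w+1$ examples of one color together with their edges. Then apply the coloring fact. Both operations only remove examples from paths. We obtain a star tree of width $w+1$ and depth $m2^n+1$ on which the concepts are ordered.

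**Descending the tree.** Each concept $\phi$ keeps a text $u_\phi$, initially empty, made of examples from the edges traversed so far. Call $\phi$ *ruined* if $F_\phi(u_\phi)<-C$. At a node carrying $z_1,\dots,z_{w+1}$, call $\phi$ *bold* if $F_\phi(v)\ge2C$ for some $v=z_{i_1}\cdots z_{i_n}$ with distinct indices in $\{1,\dots,w\}$.

Suppose that some concept $\phi$ is bold at the current node and is not ruined. With $v$ as above, put
$$v^{(t)}=z_{i_1}\cdots z_{i_{t-1}}\bar z_{i_t},\qquad G_t=F_\phi(u_\phi v^{(t)})-F_\phi(u_\phi),\qquad G=F_\phi(u_\phi v)-F_\phi(u_\phi).$$
By (1), $G\ge C$.

Generate labels from $\phi$ on the inputs of $v$, after the history $u_\phi$. They either agree with $v$ or deviate from it for the first time at some step $t$. Adding the probabilities of these cases gives
$$2^{-n}e^{G}+\sum_{t=1}^n2^{-t}e^{G_t}=1.$$
Hence
$$\sum_{t=1}^n2^{-t}\big(1-e^{G_t}\big)=2^{-n}(e^G-1)\ge2^{-n}C.$$
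The weights $2^{-t}$ sum to less than one. So some $t$ has $1-e^{G_t}>2^{-n}C$, and therefore $G_t<-2^{-n}C$.

All the examples of $v^{(t)}$ lie on edge $i_t$. We follow that edge and append $v^{(t)}$ to $u_\phi$.

A concept is ruined once it has been chosen $2^n$ times. The descent thus stops within $m2^n$ steps, at an internal node where every bold concept is ruined.

**The hard task.** Let $S$ consist of the examples on the traversed edges together with $z_1,\dots,z_w$ of the last node. This set is realizable, because edge $w+1$ carries $z_1,\dots,z_w$. Define a task $Q$ with support $S$ as follows. With probability $1-1/(2w)$ it outputs $z_i$ for a uniform $i\le w$. Otherwise it outputs a uniform member of $S$.

By Definition 1, Lemma 3 applies with $\alpha=0$ and $\gamma=\gamma(1/2)$. Let $\phi$ be the concept it provides. Since $u_\phi$ is a text over $S$, inequality (2) shows that $\phi$ is not ruined. Hence $\phi$ is not bold.

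Except with probability at most $n/(2w)+n^2/(2w)\le n^2/w$, a text $v\sim Q^n$ consists of examples $z_i$ with distinct indices $i\le w$. In that case $F_\phi(v)<2C$, and in every case $F_\phi(v)\le n\log2$. Therefore
$$\mathbb E_{Q^n}F_\phi\le2C+n^3/w\le3C.$$
By (3), $\frac n2\log(1+\gamma)\le4C$. Since $\log(1+\gamma)\ge\gamma/2$ on $[0,1]$, we conclude that $\gamma\le16C/n$. ∎
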